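# The cost of the Dvoretzky–Kiefer–Wolfowitz inequality in smooth estimation of a distribution and density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical distribution function satisfies $P(\|F_n-F\|>t)\le 2e^{-2nt^2}$ for every continuous $F$. We ask how well the derivative of an estimator with the same guarantee can estimate the density. We show that every such estimator must stay within $O((n^{-1}\log n)^{3/4})$ of $F_n$ near the median. Consequently, at every density bounded away from zero near its median, its integrated squared error is at least of order $n^{-3/4}(\log n)^{-5/4}$ with probability tending to one. The classical rate $n^{-4/5}$ is therefore unattainable. The bound is sharp. We construct a randomized estimator on $[0,1]$, equal either to $F_n$ or to a Bernstein polynomial, which satisfies the inequality for all $n$ and all continuous $F$. It attains the bound in probability for Hölder densities of order $s>3/2$ that are bounded away from zero. For such densities of any order $s>0$, the optimal exponent in $L_p$ is $\min\{s/(2s+1),(p+1)/(4p)\}$, and we find the exact rate whenever the second term is strictly smaller.

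*MSC:* 62G05; 62G07; 62G30

*Keywords:* Bernstein polynomial; Confidence band; Dvoretzky–Kiefer–Wolfowitz inequality; Optimal rate of convergence

## 1. Introduction

Since the work of Rosenblatt (1956) on kernels and of Vitale (1975) on Bernstein polynomials, a recurring aim has been to smooth the empirical distribution function $F_n$ of a sample $X_1,\dots,X_n$ so as to gain a good density estimator without losing the merits of $F_n$. The results of Babu, Canty and Chaubey (2002) show a tension in this aim. For Lipschitz densities, their Bernstein estimator of degree $m=n$ lies within $O((n^{-1}\log n)^{3/4})$ of $F_n$. Its derivative attains the rate $n^{-2/5}$, for twice differentiable densities, at the much smaller degree $m\asymp n^{2/5}$. We show that a tension of this kind affects all estimators, and that their order of closeness is exactly what is needed at the median to retain the following property of $F_n$. Here $\|\cdot\|$ is the supremum norm.

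**Theorem 1.1** (Dvoretzky, Kiefer and Wolfowitz, 1956; Massart, 1990). *The estimator $\hat F_n=F_n$ satisfies*
$$P_F(\|\hat F_n-F\|>t)\le \kappa e^{-2nt^2}\quad\text{for all continuous }F\text{ and all }t>0, \tag{1.1}$$
*with $\kappa=2$.*

Inequality (1.1) supplies confidence bands centred at $\hat F_n$, at all levels and sample sizes, with no smoothness assumption.

We consider distributions on $[0,1]$. An estimator is a distribution function $\hat F_n$ that depends on the sample and possibly on independent randomization. Its density is $\hat f_n$, and we put $\|\hat f_n-f\|_p=\infty$ when it has none. Let
$$\rho_{n,p}=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{(p+1)/(4p)}\quad(1\le p<\infty),\qquad \rho_{n,\infty}=\Big(\frac{\log n}{n}\Big)^{1/4}. \tag{1.2}$$
We prove that (1.1), even with $\kappa$ a power of $n$, forces an $L_p$ error of order at least $\rho_{n,p}$ at each density bounded away from zero near its median. Conversely, for any $s>0$ and $0<\alpha<s/(2s+1)$, one estimator satisfies (1.1) with $\kappa=2$ and has error $O_P(\rho_{n,p}+n^{-\alpha})$ for every $p$, over Hölder densities of order $s$ bounded away from zero.

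The closest earlier results are those of Giné and Nickl (2009, 2010). They proved exponential inequalities for integrated kernel, wavelet and spline estimators, under smoothness assumptions and without the exponent 2. Bickel and Ritov (2003) studied the asymptotic compatibility of optimal density estimation with efficient estimation of functionals. Hjort and Walker (2001) showed that an integrated kernel estimator with optimal bandwidth leaves the usual bands around $F_n$. Zieliński (2007) showed that no inequality like (1.1) holds for standard kernel estimators. The last two results concern particular estimators. We know of no earlier lower bound for all estimators satisfying (1.1).

We now define the estimator that attains the bound. Fix $s$ and $\alpha$ as above. The positive constants $\gamma$, $c_1\le 1$ and $A$ are chosen in Section 2. For $n$ below a constant depending on $s$ and $\alpha$, we simply use $F_n$. Put $a_n=(n^{-1}\log n)^{1/2}$ and, for a distribution function $G$,
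$$\delta(d)=\min\{n^{\alpha-1},\,c_1a_n\max(d,a_n^{1/2})\},\qquad \delta_G(x)=\delta(|G(x)-\tfrac12|). \tag{1.3}$$
Let $b$ be the power of 2 in $(n^\gamma/2,n^\gamma]$. For a closed dyadic interval $W\subset[0,1]$, set
$$h_W=b^{-7}|W|,\qquad \delta_W=(h_W/n)^{1/2},\qquad \omega_W(G)=\min\Big\{1,\ \inf_{x\in W}\delta_G(x)^2/\delta_W^2\Big\}.$$
Call $W$ a *window* if $\delta(0)/2\le\delta_W\le n^{\alpha-1}$. Divide each window into $b^6$ equal *cells*, and also into $b^7$ equal *pieces*. Let $\Lambda_W$ denote linear interpolation at the end points of the cells. Let $\Pi_W$ denote polynomial interpolation of degree $\lceil s\rceil$ at equally spaced nodes of $W$.

The maximal dyadic intervals with $\omega_W(F_n)=1$ are windows and tile $[0,1]$. We call them *selected*. On a selected window, put
$$S=\Pi_WF_n+\Lambda_W(F_n-\Pi_WF_n).$$
On each piece, let $R$ be the linear interpolant of $F_n-S$ on $2^k$ equal subintervals, with the least $k\ge0$ for which the error is at most $\delta_W/4$. Define
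$$G_n=S+\operatorname{sign}(R)(|R|-\delta_W)_+ .$$
Then $G_n$ is continuous, $G_n(0)=0$, $G_n(1)=1$, and on $W$
$$|G_n-F_n|\le\tfrac54\delta_W,\qquad \min(S,F_n+\tfrac34\delta_W)\le G_n\le\max(S,F_n-\tfrac34\delta_W). \tag{1.4}$$
Thus $G_n$ trims the local extremes of $F_n-S$. This device is suggested by the lemma of Marshall (1970) and by the taut string of Davies and Kovac (2004).

The function $G_n^*(x)=\min\{1,\max_{u\le x}G_n(u)\}$ is a distribution function, and so is its Bernstein polynomial
$$\tilde F_n(x)=\sum_{k=0}^mG_n^*(k/m)\binom mk x^k(1-x)^{m-k}.$$
We take the least $m\ge n^2$ with $\|\tilde F_n-G_n^*\|\le1/n$. For every distribution function $F$,
$$\|\tilde F_n-F\|\le\|G_n-F\|+1/n. \tag{1.5}$$

It remains to decide whether to smooth at all. For $I=[u,v]$, let $\theta_I(G)=2G((u+v)/2)-G(u)-G(v)$. Let $\boldsymbol\theta_W(G)$ be the vector of these numbers over the dyadic $I\subset W$ with $1/n\le|I|\le bh_W$. With the Euclidean norm, and with the sum over the same $I$, put
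$$Q_W(F)=|\boldsymbol\theta_W(F-\Pi_WF)|^2,\qquad \hat Q_W=|\boldsymbol\theta_W(F_n-\Pi_WF_n)|^2-n^{-1}\sum_IF_n(I).$$
Here $G(I)$ is the mass of $I$. Let $M(G)$ be the maximum of $G(I)/|I|$ and $|I|/G(I)$ over the shortest cells $I$, so that $M(G)\ge1$. Define
$$T_n=\max\Big\{M(F_n),\ \max_W\frac{\omega_W(F_n)\hat Q_W}{b^5\delta_W^2}\Big\},\qquad \varphi_n=\min\{1,(T_n^{-1}\log n)^A\},$$
where $W$ runs over all windows. Our estimator is
$$F_n^\circ=\tilde F_n\ \text{ with probability }\varphi_n,\qquad F_n^\circ=F_n\ \text{ otherwise}. \tag{1.6}$$
Section 2 treats the distribution function and Section 3 the density.

## 2. Properties of the distribution function estimators

We write $\lambda=\log n$, $Z=F_n-F$ and $D_n=\|Z\|$. Almost surely $Z=\xi_n\circ F$, where $\xi_n(v)=U_n(v)-v$ and $U_n$ is a uniform empirical distribution function. The positive constants $c,C$ may change from line to line, and $n$ is taken large. Neither the constants nor the meaning of "large" depends on $F$ or $t$ in this section. Let
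$$K(q,v)=q\log\frac qv+(1-q)\log\frac{1-q}{1-v}=\int_v^q\frac{q-u}{u(1-u)}\,du .$$
We have $1/(u(1-u))\ge4+16(u-\frac12)^2$, and the reverse inequality holds with 32 in place of 16 when $|u-\frac12|\le\frac14$. Hence, with $z=q-v$,
$$K(q,v)\ge2z^2+8z^2(v-\tfrac12+z/3)^2+\tfrac49z^4, \tag{2.1}$$
$$K(q,v)\le2z^2+16z^2(|q-\tfrac12|+|z|)^2\quad\text{if }|q-\tfrac12|+|z|\le\tfrac14. \tag{2.2}$$

The first theorem shows that (1.1) ties an estimator to $F_n$.

**Theorem 2.1.** *Let $\hat F_n$ satisfy (1.1) with $\kappa=n^r$, where $r>0$ is fixed. There is $C=C(r)$ such that, for large $n$ and every continuous $F$, with probability at least $1-n^{-2}$,*
$$|\hat F_n(x)-F_n(x)|\le Ca_n\max\{|F(x)-\tfrac12|,\,a_n^{1/2}\}\quad\text{for all }x. \tag{2.3}$$

**Proof.** We use a change of measure of the kind introduced by Bahadur (1960). Fix $x$ with $v=F(x)\in(0,1)$, and fix $q=k/n$ with $d=\max(|q-\frac12|,a_n^{1/2})\le\frac18$. Put $z=a_n/d\le d$ and $\delta=C_1a_nd$.

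Let $F^\dagger$ be the continuous distribution obtained by rescaling $F$ on the two sides of $x$ so that $F^\dagger(x)=q-z$. On $\{F_n(x)=q\}$, the likelihood ratio of $F$ to $F^\dagger$ is
$$\exp\{nK(q,q-z)-nK(q,v)\}\le\exp(2nz^2+64\lambda),$$
by (2.2). If $\hat F_n(x)>q+\delta$, then $\|\hat F_n-F^\dagger\|>z+\delta$. Applying (1.1) to $F^\dagger$ gives
$$P_F(F_n(x)=q,\ \hat F_n(x)>q+\delta)\le n^{r+64}e^{-4nz\delta}=n^{r+64-4C_1}.$$
The event $\hat F_n(x)<q-\delta$ is treated with $F^\dagger(x)=q+z$.

Take $C_1$ large, and sum over $q$ and over points $x_i$ with $F(x_i)=i/n$. Outside a further event of probability $O(n^{-3})$, both $\|\hat F_n-F\|$ and $D_n$ are at most $Ca_n$, and $\max_iF_n([x_i,x_{i+1}])\le C\lambda/n$. We obtain (2.3) at the $x_i$ with $|i/n-\frac12|\le\frac19$, and between these points by monotonicity. Where $|F(x)-\frac12|\ge\frac1{10}$, it follows from $\|\hat F_n-F_n\|\le Ca_n$. □

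The tolerance (1.3) has the same form as (2.3), apart from its cap. The next theorem shows that this much room can in fact be used.

**Theorem 2.2.** *For a suitable choice of $\gamma$, $c_1$ and $A$, the estimator $F_n^\circ$ satisfies (1.1) with $\kappa=2$ for every $n$.*

Closeness to $F_n$ does not suffice for this, because Theorem 1.1 is asymptotically sharp. We shall show that smoothing removes more crossings of the level $t$ than it creates, up to a negligible term.

Choose $\gamma$ so small that
$$b^{10}n^\alpha a_n\to0,\qquad b^{10}/(n\delta(0))\to0,\qquad b^{14(s+1)}n^{1-(1-2\alpha)(2s+1)}\to0. \tag{2.4}$$
Let $\zeta=n^\eta$, and write $U\lesssim V$ if $U\le\zeta^CV$ for large $n$, with an absolute exponent $C$. Choose $\eta>0$ so small that each of the finitely many such factors below is at most $b^{1/100}$. Put $A=4/\eta$. Finally, choose $c_1$ so small that each factor $e^{Cc_1\lambda}$ below is at most $\zeta$.

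We need four lemmas. Put $k_n(t)=P(D_n>t)$ and $I(t)=\min_vK(v+t,v)$. The integral formula for $K$ gives the following facts for small $t$ and $y$. The minimum is attained at a point $v_t\in[\frac12-t,\frac12]$. The second derivative of $v\mapsto K(v+t,v)$ is $O(t^2)$ on $[\frac13,\frac23]$. Also
$$I(t+y)\ge I(t)+4ty,\qquad I(t-y)\ge I(t)-Cty, \tag{2.5}$$
where $y\le t$ in the second inequality.

**Lemma 2.1.** (i) *For $0<t\le1/20$,*
$$k_n(t)\le2e^{-nI(t)}\le2\exp(-2nt^2-\tfrac49nt^4).$$
(ii) *If $\frac12n^{-1/2}\le t\le n^{-1/5}$ and $0<nty\le\lambda$, then*
$$P(t<D_n\le t+y)\ge c\lambda^{-1}\,nty\,e^{-nI(t)}.$$

**Proof.** (i) The argument is due to Reeve (2024). For $\tau>0$, the process $(1+\tau/v)^{nU_n(v)}(1+\tau)^{-n}$ is a reverse martingale with mean one. Hence $P(\sup\xi_n>t)\le e^{-n\inf g}$, where
$$g(v)=(v+t)\log(1+\tau/v)-\log(1+\tau).$$
Take $\tau=t/(1-v_t-t)$. Then $g(v)\le K(v+t,v)$, with equality at $v_t$, so $g'(v_t)=0$. Now $g''$ has the sign of $(2t-\tau)v+t\tau$, and $g'(v)\to0$ as $v\to\infty$. Thus $g'$ increases through zero and then remains positive, so $\inf g=I(t)$. Symmetry and (2.1) finish the proof.

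(ii) The formula of Birnbaum and Tingey (1951) states that
$$P(\sup\xi_n>t)=\sum_{j:\,u_j\le1}\frac t{u_j}\binom nju_j^j(1-u_j)^{n-j},\qquad u_j=t+j/n.$$
At least $cn^{1/2}/t$ indices satisfy $|1-u_j-v_t|\le(20n^{1/2}t)^{-1}$. By Stirling's formula, each contributes at least $ctn^{-1/2}e^{-nI(t)}$. So $k_n(t)\ge ce^{-nI(t)}$.

The statistic $D_n$ is a convex function of the uniform order statistics, whose law is uniform on a simplex. By the Brunn–Minkowski inequality, $\psi=-\log(1-k_n)$ is convex. Kolmogorov's limit theorem gives $1-k_n\ge c$ on $[\frac12n^{-1/2},\infty)$, so $k_n\le\psi\le Ck_n$ there. For $y_0=\lambda/(nt)$, part (i) and (2.5) give $\psi(t+y_0)\le\psi(t)/2$. Therefore
$$k_n(t)-k_n(t+y)\ge c\{\psi(t)-\psi(t+y)\}\ge c\,(y/y_0)\,k_n(t).\qquad\square$$

The next lemma says that a near-maximum of $|\xi_n|$ seldom falls in a given small set.

**Lemma 2.2.** *Let $\frac12n^{-1/2}\le t\le n^{-1/5}$, $\lambda^{10}/n\le\delta\le t/10$ and $nt\delta\le\lambda$. Let $B\subset\{v:v(1-v)\ge\lambda^{-3}\}$ be closed and non-random, and let $B^+$ be its $n\delta^2$-neighbourhood. Then*
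$$P\Big(D_n\le t+\delta,\ \sup_B|\xi_n|>t-\delta\Big)\le\lambda^Ce^{Cnt\delta}\,(n^{1/2}t|B^+|)\,nt\delta\,e^{-nI(t)}+n^{-2}e^{-2nt^2}.$$

**Proof.** By monotonicity of $U_n$, the event yields a multiple $v$ of $1/n$, within $1/n$ of $B$, with $t-2\delta\le|\xi_n(v)|\le t+\delta$. For each $v$, this has probability at most $2n^8e^{-2nt^2}$.

Let $w$ be the multiple of $\mu=n\delta^2\lambda^{-10}$ nearest to $v$. Given such a value of $\xi_n(v)$, the increment $\xi_n(w)-\xi_n(v)$ is a shifted and scaled binomial variable. Its mean is $O(t\lambda^3\mu)=o(\delta)$, and its variance is at most $2\mu/n$. By Bernstein's inequality, it exceeds $\delta$ in modulus with probability at most $2\exp(-c\lambda^{10})$. At the cost of the last term of the bound, we may thus assume that $t-3\delta\le|\xi_n(w)|\le t+\delta$ at one of at most $|B^+|/\mu$ points $w$.

Fix $w$. There are at most $Cn\delta$ possible values $z$ of $\xi_n(w)$. By Stirling's formula, each has probability at most $\lambda^Cn^{-1/2}e^{-nI(t-3\delta)}$. Suppose that $z>0$, the other case being symmetric.

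Given $z$, the two sides of $w$ are independent. A side containing $l$ observations has $l\ge cn\lambda^{-3}$. Parametrized by $u\in[0,1]$, starting from $w$, the process on that side is $z(1-u)\pm(l/n)\xi_l(u)$. It must stay below $z+4\delta$.

By Komlós, Major and Tusnády (1975), $l^{1/2}\xi_l$ can be coupled with a Brownian bridge to within $\lambda^2l^{-1/2}$, except with probability $e^{-c\lambda^2}$. A bridge stays below the line $nl^{-1/2}(5\delta+zu)$ with probability $1-\exp\{-10n^2\delta(5\delta+z)/l\}$. Each side therefore contributes a factor at most $C\lambda^3nt\delta$. The total is at most
$$\lambda^C\,\frac{|B^+|}{n\delta^2}\;n\delta\;n^{-1/2}e^{-nI(t-3\delta)}\,(nt\delta)^2,$$
and (2.5) gives the result. □

From now on, fix $F$ and $t\ge\frac12n^{-1/2}$. Call an event *negligible* if its probability is at most $Cn^{-2}e^{-2nt^2}$. Call a point $x$ *critical* if $|Z(x)|>t-2\delta_{F_n}(x)$. By (1.4) and (1.5), a critical point exists whenever $D_n>t$ or $\|\tilde F_n-F\|>t$.

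**Lemma 2.3.** *There is an absolute constant $C_0\ge2$ such that the following hold outside a negligible event. First, $D_n\le t+2a_n$. Second, there is no critical point if $t^2>2C_0a_n$. Third, with $d_t=C_0a_n/t$, every critical $x$ satisfies*
$$|F(x)-\tfrac12|+|Z(x)|\le d_t,\qquad F(x)(1-F(x))\ge\lambda^{-3}. \tag{2.6}$$

**Proof.** Applying Chernoff's bound to each order statistic, as in Berk and Jones (1979), gives $P(\sup_xK(F_n(x),F(x))>y)\le2ne^{-ny}$. So we may assume that $K(F_n,F)\le2t^2+3a_n^2$ everywhere. The first claim follows from (2.1).

Let $x$ be critical, and put $d=|F(x)-\frac12|+|Z(x)|$. Since $n^{\alpha-1}=o(t)$, we have $d\ge|Z(x)|\ge t/2$. By (2.1),
$$ct^2d^2\le8ta_n\max(d,a_n^{1/2})+3a_n^2 .$$
If $d\ge a_n^{1/2}$, this bounds $td/a_n$ by a constant. Otherwise $td\le2d^2\le2a_n$. Thus $d\le d_t$, which also forces $t^2\le2C_0a_n$.

Finally, if $F(x)(1-F(x))<\lambda^{-3}$, the integral formula gives $K(F_n(x),F(x))\ge\lambda^3t^2/16$. This contradicts $2t^2+3a_n^2\le(2+12\lambda)t^2$. □

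Suppose now that $t^2\le2C_0a_n$, and put $\bar\delta=\delta(d_t)$. Then $d_t\ge a_n^{1/2}$ and
$$nt\bar\delta\le c_1C_0\lambda,\qquad n^{1/2}td_t=C_0\lambda^{1/2}. \tag{2.7}$$
On the event of Lemma 2.3 we have $D_n\le Ca_n^{1/2}$. Hence
$$c\delta_F\le\delta_{F_n}\le C\delta_F\ \text{ everywhere},\qquad \delta_{F_n}\le\bar\delta\ \text{ at critical points}. \tag{2.8}$$

Define $T(F)$ like $T_n$, with $F$ and $Q_W(F)$ in place of $F_n$ and $\hat Q_W$. The last lemma shows that $T_n$ tracks $T(F)$ even during a large deviation of $F_n$.

**Lemma 2.4.** *Let $t^2\le2C_0a_n$. Outside a negligible event, the existence of a critical point implies the following.*

(i) *If $M(F)>\zeta$, then $T_n\ge c\zeta$.*

(ii) *If $M(F)\le\zeta$, then $cT(F)\le T_n\le CT(F)$. Moreover, $|\Pi_WZ-\Lambda_W\Pi_WZ|\le\delta_W/4$ on each window with $\delta_W\le\bar\delta$.*

**Proof.** On the event of Lemma 2.3, a critical point yields multiples $v,q$ of $1/n$ with $U_n(v)=q$ and
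$$|v-\tfrac12|\le2d_t,\qquad v(1-v)\ge\lambda^{-3}/2,\qquad t-3\bar\delta\le|q-v|\le t+2a_n .$$
There are $O(n^2)$ such pairs. By (2.7), each has $P(U_n(v)=q)\le ne^{-2nt^2}$.

Fix a pair and a point $x_0$ with $F(x_0)=v$. Rescale $F$ on the two sides of $x_0$ to obtain $F^\dagger$ with $F^\dagger(x_0)=q$. Then $dF^\dagger/dF=1+O(t\lambda^4)$. Given $U_n(v)=q$, the sample is a Poisson process of intensity $nF^\dagger$, conditioned on its counts on the two sides being equal to their means. That condition has probability at least $c/n$. It therefore suffices to work with the Poisson process, discarding events of probability $O(n^{-10})$. We write $F_n$ for its counting function divided by $n$, and $N=F_n-F^\dagger$.

By (2.4), every cell has length at least $b^{10}/n$. Chernoff's bound then gives (i). It also gives $cM(F)\le M(F_n)\le CM(F)$ when $M(F)\le\zeta$, which we now assume.

Fix a window and drop the subscript $W$. Its cells have length $H=bn\delta^2$, and $|W|=b^7n\delta^2$. If the increments of a function $G$ between the nodes are at most $V$ in modulus, then $|(\Pi G)''|\le CV|W|^{-2}$. Hence
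$$|\boldsymbol\theta(\Pi G)|\le Cb^{-9}V,\qquad |\Pi G-\Lambda\Pi G|\le Cb^{-12}V. \tag{2.9}$$

Let $\vartheta=\boldsymbol\theta(F^\dagger-\Pi F^\dagger)$. Among intervals $I$ of a given length, the variables $\theta_I(N)^2-F_n(I)/n$ are independent and centred. Their $L_j$ norms are at most $C_j\zeta|I|/n$ for every $j$. Apply Rosenthal's inequality of a high fixed order to their sums, and Bernstein's inequality to the linear statistics. As there are $O(\lambda)$ lengths and $O(n)$ windows, we get, simultaneously for all windows,
$$\Big||\boldsymbol\theta(N)|^2-n^{-1}\sum_IF_n(I)\Big|\lesssim(|W|H)^{1/2}/n=b^4\delta^2,$$
$$|\langle\vartheta,\boldsymbol\theta(N)\rangle|\lesssim|\vartheta|\,b^{1/2}\delta,\qquad |\boldsymbol\theta(N)|\lesssim b^{7/2}\delta .$$
Likewise, the increments of $N$ between nodes are $\lesssim b^{7/2}\delta$, so $|\boldsymbol\theta(\Pi N)|\le b^{-5}\delta$. Expanding $|\vartheta+\boldsymbol\theta(N)-\boldsymbol\theta(\Pi N)|^2$ gives
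$$|\hat Q-Q(F^\dagger)|\le\tfrac12Q(F^\dagger)+o(b^5\delta^2). \tag{2.10}$$

We next compare $Q(F^\dagger)$ with $Q(F)$. If $x_0\notin W$, then $Q(F^\dagger)=(1+o(1))Q(F)$. Let $x_0\in W$, and put $\Delta=F^\dagger-F$. For the $O(\lambda)$ intervals containing $x_0$, we have $|\theta_I(\Delta)|\lesssim tH$. For the others, $|\theta_I(\Delta)|\le Ct\lambda^4|\theta_I(F)|$. By (2.9), $|\boldsymbol\theta(\Pi F)|\lesssim H$ and $|\boldsymbol\theta(\Pi\Delta)|\lesssim tH$. Thus
$$|Q(F^\dagger)^{1/2}-Q(F)^{1/2}|\le o(1)Q(F)^{1/2}+\zeta^CtH .$$
The weight makes the last term harmless. Indeed $\delta_F(x_0)\le2\bar\delta$, so
$$\omega(F)\,\frac{t^2H^2}{b^5\delta^2}\le4b^{-3}(nt\bar\delta)^2\lesssim b^{-3}.$$
By (2.8), $\omega(F_n)$ and $\omega(F)$ are comparable. Since $T_n$ and $T(F)$ are both at least 1, they are comparable too.

Finally, if $\delta\le\bar\delta$, the increments of $Z=N+\Delta$ between nodes are $\lesssim b^{7/2}\delta+t|W|\lesssim b^7\delta$, by (2.7). The last assertion follows from (2.9). □

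**Proof of Theorem 2.2.** For small $n$, use Theorem 1.1. For $t<\frac12n^{-1/2}$, the bound exceeds one. For $t^2>2C_0a_n$, Lemma 2.3 applies. In the remaining range we shall prove
$$P(\|F_n^\circ-F\|>t)\le k_n(t)+Cn^{-2}e^{-2nt^2}. \tag{2.11}$$
Since $nt^4\ge1/(16n)$, the theorem then follows from Lemma 2.1(i).

If $T(F)>\zeta$, Lemma 2.4 gives $\varphi_n\le n^{-3}$ whenever a critical point exists, outside a negligible event. As $k_n(t-2\bar\delta)\le2ne^{-2nt^2}$, we obtain (2.11). Assume henceforth that $T(F)\le\zeta$. We argue on samples that have a critical point and satisfy the conclusions of Lemmas 2.3 and 2.4. In particular, $M(F_n)\le b$.

*The selected windows.* Suppose that $M(G)\le b$, and that $x$ lies in a window $W$ with $\delta_W\le C\delta_G(x)$. By (2.4), the dyadic parent of $W$ has $G$-mass at most
$$2b^8n\delta_W^2=o\big(\max\{|G(x)-\tfrac12|,a_n^{1/2}\}\big).$$
So $\delta_G$ is within a factor 2 of $\delta_G(x)$ on that parent. With $G=F_n$, maximality gives
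$$\delta_{F_n}(x)/3\le\delta_W\le\delta_{F_n}(x)\quad\text{for }x\text{ in a selected window }W. \tag{2.12}$$

Put $d'=b^{-1/8}d_t$, so that $\delta(d')\ge b^{-1/8}\bar\delta$. Let $\mathcal W$ be the non-random family of windows containing a point $x$ with
$$d'\le|F(x)-\tfrac12|\le d_t,\qquad c\delta_F(x)\le\delta_W\le C\delta_F(x),$$
where the constants come from (2.8) and (2.12). Choose $y=c\delta(d')\le\bar\delta$ so that $\delta_W\ge2y$ on $\mathcal W$.

The preceding observation, with $G=F$, shows that $\delta_F$ is comparable to $\delta_W$ throughout each $W\in\mathcal W$. Hence these windows have bounded overlap and satisfy $\omega_W(F)\ge c$. They also lie in $\{|F-\frac12|\le2d_t\}$. It follows that
$$Q_W(F)\lesssim b^5\delta_W^2\quad(W\in\mathcal W),\qquad \sum_{W\in\mathcal W}|W|\lesssim d_t. \tag{2.13}$$

*An exceptional set.* Put $r_W=(F-\Pi_WF)-\Lambda_W(F-\Pi_WF)$. On a selected window,
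$$S-F=\Lambda_WZ+(\Pi_WZ-\Lambda_W\Pi_WZ)-r_W. \tag{2.14}$$
Call a cell *bad* if $|r_W|>\delta_W/4$ somewhere on it.

Successive midpoint interpolation bounds $|r_W|$, on a grid of spacing at most $1/n$ in the cell, by $C\lambda\max_I|\theta_I(F-\Pi_WF)|$. Here $I$ runs over the dyadic subintervals of the cell of length at least $1/n$. Between grid points, the bound increases by at most $C\zeta/n=o(\delta_W)$, because $r_W$ is the monotone function $F$ minus a $C\zeta$-Lipschitz function. By (2.13), each $W\in\mathcal W$ therefore has $\lesssim b^5$ bad cells.

Let $B$ be the image under $F$ of the bad cells and of all cell end points of the windows in $\mathcal W$. These cells have length at least $cb^{3/4}n\bar\delta^2$. Thus the $4n\bar\delta^2$-neighbourhood of $B$ satisfies
$$|B^+|\lesssim\sum_{W\in\mathcal W}(b^{-1}+b^{-3/4})|W|\lesssim b^{-3/4}d_t. \tag{2.15}$$

*Crossings after smoothing.* Let $E=\{\|\tilde F_n-F\|>t,\ D_n\le t+y\}$. On $E$, some $x$ has $|G_n(x)-F(x)|>t-1/n$, and this $x$ is critical. We treat a positive deviation, the other sign being the same. In applying Lemma 2.2, we intersect the sets with $\{v(1-v)\ge\lambda^{-3}\}$, as (2.6) permits.

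If $|F(x)-\frac12|\le d'$, then $|Z(x)|>t-C\delta(d')$. Apply Lemma 2.2 to $[\frac12-d',\frac12+d']$ with $\delta=C\delta(d')$. By (2.4), $n\delta^2=o(d')$. By (2.7), the probability of this case is $\lesssim b^{-1/8}nty\,e^{-nI(t)}$, apart from a negligible term.

Otherwise $x$ lies in a selected $W\in\mathcal W$. Then $Z(x)-\frac34\delta_W\le t-1/n$, so (1.4) forces $S(x)-F(x)>t-1/n$. If the cell of $x$ is bad, then $F(x)\in B$. If it is not, (2.14) and Lemma 2.4 give $\Lambda_WZ(x)>t-\delta_W$, so an end point of the cell is critical. In both cases $\sup_B|\xi_n|>t-2\bar\delta$. By Lemma 2.2 and (2.15), the probability of this is, apart from a negligible term,
$$\lesssim b^{-3/4}nt\bar\delta\,e^{-nI(t)}\lesssim b^{-5/8}nty\,e^{-nI(t)}.$$

Comparing with Lemma 2.1(ii), we conclude that
$$P(E)\le o(1)\,P(t<D_n\le t+y)+Cn^{-2}e^{-2nt^2}. \tag{2.16}$$

*Conclusion.* Pointwise,
$$1\{\|\tilde F_n-F\|>t\}-1\{D_n>t\}\le1_E-1\{t<D_n\le t+y\}.$$
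Both events on the right entail a critical point. By Lemma 2.4, outside a negligible event, $\varphi_n$ lies on them between $c\varphi$ and $C\varphi$, where $\varphi=\min\{1,(\lambda/T(F))^A\}$ is non-random. Multiplying by $\varphi_n$ and taking expectations gives
$$P(\|F_n^\circ-F\|>t)-k_n(t)\le\varphi\{CP(E)-cP(t<D_n\le t+y)\}+Cn^{-2}e^{-2nt^2}.$$
Now (2.16) yields (2.11). □

**Remark 2.1.** In (1.6), one may replace $F_n$ by a polygonal distribution function within $1/n$ of it. The resulting estimator always has a density. It satisfies (1.1) with $\kappa=2e^4$, and Theorem 3.2 below holds for it unchanged.

## 3. Asymptotic properties of the density estimators

Let $\mathcal H(s,L)$, $L>1$, be the class of densities $f\ge1/L$ on $[0,1]$ with the following properties. The derivatives of orders $0,\dots,l=\lceil s\rceil-1$ are bounded by $L$, and $|f^{(l)}(x)-f^{(l)}(x')|\le L|x-x'|^{s-l}$.

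The lower bound holds at each individual density, so it applies even to an estimator designed for that density.

**Theorem 3.1.** *Let $\hat F_n$ satisfy (1.1) with $\kappa=n^r$, where $r>0$ is fixed. Let $f$ be bounded away from zero in a neighbourhood of its median, and let $1\le p\le\infty$. Then, for some $c>0$,*
$$P_f(\|\hat f_n-f\|_p\ge c\rho_{n,p})\to1 .$$

**Theorem 3.2.** *Let $0<\alpha<s/(2s+1)$, and let $f_n^\circ$ be the density of the estimator (1.6). For every $L>1$ and $1\le p\le\infty$, uniformly over $f\in\mathcal H(s,L)$, we have $P_f(F_n^\circ=\tilde F_n)\to1$ and*
$$\|f_n^\circ-f\|_p=O_P(\rho_{n,p}+n^{-\alpha}).$$

No estimator converges faster than $n^{-s/(2s+1)}$ uniformly over $\mathcal H(s,L)$, even in $L_1$ (Bretagnolle and Huber, 1979). Together with Theorem 2.2, this gives the following, where $(p+1)/(4p)$ means $\frac14$ for $p=\infty$.

**Corollary 3.1.** *Consider estimators satisfying (1.1) with $\kappa=2$, and rates in probability that hold uniformly over $\mathcal H(s,L)$. The supremum of the $\beta$ for which $\|\hat f_n-f\|_p=O_P(n^{-\beta})$ is attainable equals*
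$$\min\Big\{\frac s{2s+1},\ \frac{p+1}{4p}\Big\}.$$
*If $(p+1)/(4p)<s/(2s+1)$, the optimal rate is exactly $\rho_{n,p}$.*

**Proof of Theorem 3.1.** By Theorem 2.1, with probability tending to one, $|\hat F_n-F_n|\le\delta=Ca_n^{3/2}$ on $\{|F-\frac12|\le a_n^{1/2}\}$. This set contains $\nu=\lfloor2a_n^{1/2}/\ell\rfloor$ disjoint intervals $J$ of $F$-mass $\ell$, each of length at most $C\ell$.

Call $J$ *heavy* if $F_n(J)\ge\ell+3\delta$. If $\hat F_n$ has a density and $J$ is heavy, then
$$\int_J(\hat f_n-f)\ge\delta. \tag{3.1}$$
Slud (1977) showed that, for $\ell\le\frac14$ and integers $k$ with $n\ell\le k\le n$,
$$P(\mathrm{Bin}(n,\ell)\ge k)\ge1-\Phi\big((k-n\ell)/(n\ell(1-\ell))^{1/2}\big).$$
Hence $J$ is heavy with probability $\pi\ge1-\Phi(4\delta(n/\ell)^{1/2})$. The counts are multinomial, so these events are negatively correlated. By Chebyshev's inequality, if $\nu\pi\to\infty$, then at least $\nu\pi/2$ intervals are heavy with probability tending to one.

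For $p<\infty$, take $\ell=n\delta^2$. Then $\pi\ge c$ and $\nu\to\infty$. Hölder's inequality and (3.1) give
$$\|\hat f_n-f\|_p^p\ge c\nu\delta^p\ell^{1-p}\ge ca_n^{1/2}(n\delta)^{-p}\ge c\rho_{n,p}^p .$$

For $p=\infty$, take $\ell=100n\delta^2/\lambda$. Then $\pi\ge n^{-1/10}$ and $\nu\ge ca_n^{-1/2}$, so a heavy interval exists with probability tending to one. It gives $\|\hat f_n-f\|_\infty\ge c\delta/\ell\ge ca_n^{1/2}$. □

**Proof of Theorem 3.2.** The statements below hold with probability tending to one, uniformly over $\mathcal H(s,L)$.

On every window, $|(F-\Pi_WF)'|\le C|W|^s$. By (2.4),
$$Q_W(F)\le C|W|^{2s+2}\le\delta_W^2,\qquad |W|^s\le(n\delta_W)^{-1}.$$
The derivation of (2.10) applies with $F^\dagger=F$, conditioning the Poisson process on its total count. Hence $T_n\le C$ and $\varphi_n=1$. Since $D_n\le a_n^{1/2}$, (2.12) shows that $\delta_W$ is comparable to $\delta_F(x)$ for $x$ in a selected window $W$.

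Bernstein's inequality bounds the derivatives of $\Lambda_WZ$ and $\Pi_WZ$ by $C(\lambda/(nbh_W))^{1/2}$. Since $nh_W=(n\delta_W)^2$, (2.14) gives
$$|S'-f|\le C/(n\delta_W)\quad\text{a.e. on }W. \tag{3.2}$$

Let $k_0$ be a large constant. For a piece $J$ of any window $W$, let $k_J$ be the least $k\ge k_0$ such that $Z$ oscillates by at most $\delta_W/8$ on each of the $2^k$ equal subintervals of $J$. If $W$ is selected, then $F_n-S=Z-(S-F)$ and (3.2) show that the integer $k$ defining $R$ on $J$ is at most $k_J$. The slopes of a coarser interpolant of $Z$ are averages of those at level $k_J$. Therefore
$$|G_n'-f|\le|S'-f|+|R'|\le C\,2^{k_J}/(n\delta_W)\quad\text{a.e. on }J. \tag{3.3}$$
The maximal form of Bernstein's inequality gives, for $k\ge k_0$,
$$P(k_J>k)\le C2^k\exp\{-c\min(2^k,n\delta_W)\}.$$
So $\max_J2^{k_J}\le C\lambda$, and the variables $\min(2^{k_J},C\lambda)$ have bounded moments of every order. In particular $\|G_n'-f\|_\infty\to0$. Hence $G_n$ is increasing and $G_n^*=G_n$.

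For each $x$, only a bounded number of non-random pieces can occur in (3.3). Thus, for $p<\infty$, Markov's inequality shows that $\|G_n'-f\|_p^p$ is of order at most
$$\int_0^1(n\delta_F(x))^{-p}dx\le n^{-\alpha p}+C(na_n)^{-p}\int_0^1\max(u,a_n^{1/2})^{-p}du$$
in probability. The last term is $O(\rho_{n,p}^p)$ for $p>1$, and is $O(a_n)=o(n^{-\alpha})$ for $p=1$. For $p=\infty$, (3.3) gives the bound $C\lambda/(n\delta(0))\le C(\rho_{n,\infty}+\lambda n^{-\alpha})$.

The factor $\lambda$ in this last bound matters only if $\alpha\le\frac14$. To remove it, we fix in (1.3), and throughout the construction, an exponent strictly between the prescribed $\alpha$ and $s/(2s+1)$. Theorem 2.2 holds for every such exponent.

Finally, the map that sends $G'$ to the derivative of the Bernstein polynomial of $G$ is positive and preserves constants and integrals. It is therefore a contraction in every $L_p$. Applied to $f$, it has error $O(m^{-\min(s,1)/2})=O(n^{-\alpha})$. Hence $\|\tilde F_n'-f\|_p\le\|G_n'-f\|_p+O(n^{-\alpha})$. □

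**Remark 3.1.** The obstruction comes from the exponent 2 in (1.1). An estimator that is always within $Cn^{-1/2}$ of $F_n$ satisfies $P(\|\hat F_n-F\|>t)\le C_\varepsilon e^{-(2-\varepsilon)nt^2}$ for every $\varepsilon>0$. This is why the phenomenon does not appear in inequalities with unspecified constants, or in limit theorems.

## 4. Illustrations

The table compares the optimal rates over $\mathcal H(2,L)$, the usual setting for kernel and Bernstein density estimators.

| Loss | All estimators | Estimators satisfying (1.1) with $\kappa=2$ |
|---|---|---|
| $L_p$, $1\le p\le5/3$ | $n^{-2/5}$ | at most $n^{-2/5+\varepsilon}$, for any $\varepsilon>0$ |
| $L_2$ | $n^{-2/5}$ | $n^{-3/8}(\log n)^{-5/8}$ |
| $L_4$ | $n^{-2/5}$ | $n^{-5/16}(\log n)^{-11/16}$ |
| $L_\infty$ | $(n^{-1}\log n)^{2/5}$ | $(n^{-1}\log n)^{1/4}$ |

By Theorem 3.1, no further smoothness improves the last three entries on the right. For Lipschitz densities bounded away from zero, the exponent deteriorates exactly when $p>3$.

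Other supports are handled by the transformations $x/(1+x)$ and $\frac12+\pi^{-1}\tan^{-1}x$ used by Babu, Canty and Chaubey (2002), since (1.1) is invariant under increasing homeomorphisms. The proofs of Theorems 2.1 and 3.1 apply on any interval without change. Theorem 3.2 then refers to the density of the transformed observations.

The construction is meant to establish the optimal rates, and its constants are not tuned for practical use. When $s/(2s+1)\le(p+1)/(4p)$, we have determined the optimal exponent but not the exact rate.
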